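\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\asl}{\mathrm{asl}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\coh}{\mathrm{coh}}

\begin{document}

\title[Counting ASMs of bounded defect and imprecise copulas]{Counting alternating sign matrices of bounded defect and imprecise copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we count the discrete imprecise copulas whose two bounds are corner sum matrices of $n\times n$ alternating sign matrices. We sort them by width, the largest difference between the bounds. Width zero gives the $n!$ permutations. We prove that there are $\exp(\Theta(n^{5/3}))$ of width at most one. The same estimate holds for those among them that avoid sure loss, for the self-dual ones, and for the alternating sign matrices in which no contiguous submatrix has sum below $-1$. In contrast, at most $\exp(n^{3/2+o(1)})$ of those of width at most one are coherent. Thus, at width one, coherence almost always fails, even if one assumes avoidance of sure loss or self-duality. Once width two is allowed, the coherent self-dual imprecise copulas alone number $\exp(\Theta(n^2))$. We also obtain an analogue of Jarn\'ik's theorem on lattice points: the largest possible number of integer corner sums of an $n\times n$ bistochastic matrix with positive entries is of order $n^{5/3}$.
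\end{abstract}

\maketitle

\section{Introduction}

In the theory of imprecise probability \cite{Walley}, incomplete knowledge of a distribution is expressed by lower and upper bounds. For distribution functions this leads to $p$-boxes \cite{PVMM}. For the dependence between two random variables, which Sklar's theorem \cite{Sklar} encodes by a copula, it leads to \emph{imprecise copulas} \cite{MMPV}. These are pairs $(P,Q)$ of quasi-copulas that satisfy four inequalities on every rectangle. Dibala et al.\ \cite{DSMK} expressed the inequalities through \emph{defects}, which record how negative the volume of a rectangle can be.

\smallskip
The inequalities hold whenever $P$ and $Q$ are the envelopes of a family of copulas, and such a pair is called \emph{coherent}. A weaker requirement is that the pair \emph{avoids sure loss}, that is, some copula lies between $P$ and $Q$. Omladi\v{c} and Stopar \cite{OS} showed that an imprecise copula can fail even the weaker requirement. They also showed that if the bounds are tightened repeatedly by means of their defects, one arrives at a pair that can be tightened no further in this way. Such pairs are called \emph{self-dual}.

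On a uniform $n\times n$ grid, copulas correspond to bistochastic matrices, and quasi-copulas of minimal range correspond to alternating sign matrices (ASMs) \cite{AST}. An imprecise copula with two bounds of minimal range is an \emph{ASM imprecise copula}. Ko\v{s}ir and Perrone \cite{KoPe} obtained an infinite family of self-dual examples from dense ASMs. Ko\v{s}ir, Perrone and Stopar proved that imprecise copulas given by dense ASMs are coherent \cite[Thm.~4.1]{KPS}. On the other hand, they found for each $n\ge17$ a self-dual ASM imprecise copula that contains no copula \cite[Prop.~7.2]{KPS}. These results do not tell us how large the various classes are, or whether the coherence seen in the dense case is typical.

\smallskip
Our objective is to address these questions by counting. We scale the bounds so that they are integer valued, and call $\max(Q-P)$ the \emph{width} of $(P,Q)$. The \emph{defect} of an ASM is the least $k\ge0$ such that all its contiguous submatrices have sum at least $-k$. Width one is the smallest possible amount of imprecision. It is what one gets by rounding a discrete copula down and up, and it is the width of the self-dual pairs of \cite{KoPe}. The following table gives the logarithm of the size of each class, for defect or width at most $k$. The first column just counts permutations. The other two are proved in Theorems \ref{thm:main}, \ref{thm:coherent} and \ref{thm:two}.

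\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & $k=0$ & $k=1$ & $k\ge2$\\
\hline\hline
ASMs & $\Theta(n\log n)$ & $\Theta(n^{5/3})$ & $\Theta(n^2)$\\
ASM imprecise copulas & $\Theta(n\log n)$ & $\Theta(n^{5/3})$ & $\Theta(n^2)$\\
\quad that avoid sure loss & $\Theta(n\log n)$ & $\Theta(n^{5/3})$ & $\Theta(n^2)$\\
\quad that are self-dual & $\Theta(n\log n)$ & $\Theta(n^{5/3})$ & $\Theta(n^2)$\\
\quad that are coherent & $\Theta(n\log n)$ & at most $n^{3/2+o(1)}$ & $\Theta(n^2)$
\end{tabular}
\end{center}

So the ASMs of defect at most one form a class of intermediate growth between the permutations and all ASMs, which were enumerated by Zeilberger \cite{Zeil}. One entry of the table is only an upper bound, but it suffices to separate coherence from the other properties. Among the ASM imprecise copulas of width at most one that avoid sure loss, and also among those that are self-dual, the coherent ones form a fraction $\exp(-\Theta(n^{5/3}))$. We are not aware of earlier asymptotic results on these classes for fixed $k\ge1$.

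The exponent $5/3$ comes from incidence geometry. The grid splits into about $n$ squares of side $\sqrt n$, whose average volume is bounded. In such a square an ASM of defect one behaves like a configuration of $\sqrt n$ points and $\sqrt n$ pseudolines. The Szemer\'edi--Trotter exponent $4/3$ \cite{ST} then suggests $n\cdot(\sqrt n)^{4/3}=n^{5/3}$. Our proof also shows that the maximal number of integer corner sums of a positive bistochastic matrix is $\Theta(n^{5/3})$ (Corollary \ref{cor:jarnik}). This is a counterpart for copulas of Jarn\'ik's theorem on lattice points on strictly convex curves \cite{Jarnik}. The closest result we know is that the maximal number of \emph{equal} entries of a totally positive matrix is $\Theta(n^{4/3})$ \cite{FFJM}.

Several of our tools come from discrete geometry. The $0$--$1$ matrices of Section \ref{sec:upper} are a form of the ABA-free hypergraphs of Keszegh and P\'alv\"olgyi \cite{KePa}, who related them to pseudolines. Fox, Pach and Suk \cite{FoPaSu} constructed $2^{\Omega(n^{4/3})}$ intersection graphs of pseudo-segments by perturbing incidences independently, and used cuttings for upper bounds. Felsner, Pilz and Schnider \cite{FePiSc} perturbed a configuration involving parabolas to count arrangements of approaching pseudolines, which are described by supermodular functions. In our setting each row carries total mass one and meets $\sqrt n$ squares, so the configurations in different squares have to be compatible. We achieve this with one arithmetic configuration that serves all the squares at once. The bound for coherent pairs rests on a different argument, which combines convexity with an extremal result for ordered graphs.

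\smallskip
The rest of the paper is organized as follows. Section \ref{sec:prelim} contains the definitions and a lemma on the tightening process. The lemma also shows that every self-dual ASM imprecise copula has a self-dual extension to the full domain. Sections \ref{sec:lower} and \ref{sec:upper} give the lower and the upper bound of order $n^{5/3}$. Section \ref{sec:coherent} deals with coherence at width one, and Section \ref{sec:two} with width two. We end with some open questions.

\section{Preliminaries}\label{sec:prelim}

Let $F$ be a real function on a product of two linearly ordered sets. As in a matrix, the first variable labels the rows. The \emph{$F$-volume} of a rectangle $R=[x,x']\times[y,y']$, where $x\le x'$ and $y\le y'$, is
$$V_F(R)=F(x,y)+F(x',y')-F(x,y')-F(x',y).$$
The points $(x,y)$ and $(x',y')$ are the \emph{main corners} of $R$, and the other two are its \emph{opposite corners}. We say that $F$ is \emph{supermodular} if all volumes are nonnegative, and \emph{strictly supermodular} if they are positive whenever $x<x'$ and $y<y'$. Volumes are additive under subdivision. They do not change if a function of the form $p(x)+q(y)$ is added to $F$.

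Write $L_n=\{0,1,\ldots,n\}$. The \emph{corner sum function} of an $n\times n$ matrix $(a_{ij})$ is given on $L_n^2$ by $(x,y)\mapsto\sum_{i\le x,\,j\le y}a_{ij}$. A \emph{discrete copula} is the corner sum function of a bistochastic matrix. Equivalently, it is a supermodular function $F$ on $L_n^2$ with
\begin{equation}\label{eq:boundary}
F(x,0)=F(0,x)=0,\qquad F(x,n)=F(n,x)=x\qquad\text{for all }x\in L_n.
\end{equation}
An ASM is a square matrix with entries $0$, $1$ and $-1$ in which the nonzero entries of each row and column alternate in sign and sum to $1$. We call its corner sum function an \emph{ASM quasi-copula}. These are exactly the functions that satisfy \eqref{eq:boundary} and increase by $0$ or $1$ when one variable increases by $1$.

The main and the opposite defect transformations \cite{DSMK} are
\begin{align*}
F_M(a)&=F(a)-\min\{0,V_F(R);\ a\text{ is a main corner of }R\},\\
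F_O(a)&=F(a)+\min\{0,V_F(R);\ a\text{ is an opposite corner of }R\}.
\end{align*}
By \cite[Thm.~5.2]{DSMK}, the four inequalities that define an imprecise copula can be written in the following form.

\begin{definition}
A pair $(P,Q)$ of ASM quasi-copulas on $L_n^2$ is an \emph{ASM imprecise copula} if $P_M\le Q$ and $P\le Q_O$. It is \emph{self-dual} if $P_M=Q$ and $Q_O=P$. It \emph{avoids sure loss} if there is a discrete copula $C$ with $P\le C\le Q$. It is \emph{coherent} if, in addition, $P$ and $Q$ are the pointwise minimum and maximum of all such $C$.
\end{definition}

The copulas $C$ in this definition are real valued. They form a compact set, so the extrema are attained. The pointwise minimum and maximum of a nonempty compact family of discrete copulas always satisfy $P_M\le Q$ and $P\le Q_O$ \cite[Lemma~9]{OS}.

\begin{definition}
The \emph{defect} of an ASM, or of its corner sum function $F$, is the least $k\ge0$ such that $V_F(R)\ge-k$ for all $R$. The \emph{width} of an ASM imprecise copula $(P,Q)$ is $\max(Q-P)$.

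We write $\alpha_k(n)$ for the number of $n\times n$ ASMs of defect at most $k$, and $\nu_k(n)$ for the number of ASM imprecise copulas on $L_n^2$ of width at most $k$. Among the latter, $\nu_k^{\asl}(n)$ avoid sure loss, $\nu_k^{\sd}(n)$ are self-dual, and $\nu_k^{\coh}(n)$ are coherent.
\end{definition}

The defect of $F$ equals both $\max(F_M-F)$ and $\max(F-F_O)$. Hence both bounds of a pair of width at most $k$ have defect at most $k$, and
\begin{equation}\label{eq:square}
\nu_k(n)\le\alpha_k(n)^2.
\end{equation}
For $k=0$ all five numbers are equal to $n!$. Throughout the paper, the constants implied by $O$ and $\Theta$ are absolute.

\begin{lemma}\label{lem:round}
If $C$ is a discrete copula, then $(\lfloor C\rfloor,\lceil C\rceil)$ is an ASM imprecise copula of width at most one that avoids sure loss.
\end{lemma}

\begin{proof}
The increments of $C$ lie in $[0,1]$, so $P=\lfloor C\rfloor$ and $Q=\lceil C\rceil$ are ASM quasi-copulas. Let $R$ have main corners $a,d$ and opposite corners $b,c$. Then
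$$P(a)-V_P(R)=P(b)+P(c)-P(d)<C(b)+C(c)-C(d)+1\le C(a)+1.$$
The left-hand side is an integer, so it is at most $Q(a)$. Similarly, $Q(b)+V_Q(R)>C(b)-1$, and so $Q(b)+V_Q(R)\ge P(b)$. The remaining claims are clear.
\end{proof}

\begin{example}\label{ex:dense}
Consider the matrices
$$\frac12\begin{pmatrix}0&1&1&0\\1&0&0&1\\1&0&0&1\\0&1&1&0\end{pmatrix},\qquad
\begin{pmatrix}0&0&1&0\\0&1&-1&1\\1&-1&1&0\\0&1&0&0\end{pmatrix},\qquad
\begin{pmatrix}0&1&0&0\\1&-1&1&0\\0&1&-1&1\\0&0&1&0\end{pmatrix}.$$
If $C$ is the corner sum function of the first, then $\lfloor C\rfloor$ and $\lceil C\rceil$ are those of the second and the third. These are the dense ASMs denoted by $F_4^3$ and $F_4^2$ in \cite{KPS}. They form a coherent self-dual pair of width one.
\end{example}

We next recall the tightening process. Given an imprecise copula $(P,Q)$, put $(P_0,Q_0)=(P,Q)$ and
$$Q_{j+1}=(P_j)_M,\qquad P_{j+1}=(Q_{j+1})_O.$$
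By \cite[Thm.~7 and Prop.~10]{OS}, we have $P_j\le P_{j+1}\le Q_{j+1}\le Q_j$, and the pairs converge to a self-dual imprecise copula $(\widehat P,\widehat Q)$. This holds on a grid as well as on the full domain $[0,1]^2$. If $(P,Q)$ is an ASM imprecise copula, then so are all the pairs $(P_j,Q_j)$ by \cite[Thm.~3.3]{KPS}, and hence so is the limit. The next lemma identifies parts of a pair that the process cannot change.

\begin{lemma}\label{lem:persist}
Let $(P,Q)$ be an imprecise copula, on a grid or on the full domain, and let $E$ be a set of points. Suppose that every $a\in E$ with $P(a)<Q(a)$ is a main corner of a rectangle $R$ and an opposite corner of a rectangle $R'$, both with all corners in $E$, such that
$$V_P(R)=V_Q(R')=P(a)-Q(a).$$
Then $\widehat P=P$ and $\widehat Q=Q$ on $E$.
\end{lemma}

\begin{proof}
The values at points where $P=Q$ never change. Assume that $P_j=P$ on $E$, and let $a$, $R$, $R'$ be as in the statement. Then $Q_{j+1}(a)\ge P(a)-V_P(R)=Q(a)$. Hence $Q_{j+1}=Q$ on $E$. It follows that $P_{j+1}(a)\le Q(a)+V_Q(R')=P(a)$, so $P_{j+1}=P$ on $E$. The claim follows by induction.
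\end{proof}

Explicit self-dual extensions of certain dense pairs are given in \cite[Thm.~6.4]{KPS}. The lemma shows that the existence of such an extension requires no density assumption. So all the self-dual pairs counted below also occur on the full domain.

\begin{corollary}
Every self-dual ASM imprecise copula, rescaled to the grid $\{0,\frac1n,\ldots,1\}^2$, is the restriction of a self-dual imprecise copula on $[0,1]^2$.
\end{corollary}

\begin{proof}
The piecewise bilinear extensions of the two bounds form an imprecise copula \cite[Prop.~5]{OS}. Apply Lemma \ref{lem:persist} to it, with $E$ equal to the grid.
\end{proof}

\section{Copulas with many integer values and their roundings}\label{sec:lower}

If a strictly supermodular function has integer values at many points, then it can be perturbed at these points independently, and different perturbations have different roundings. We first construct such a function with small total volume. The construction is a modular version of the point--line configuration of Elekes \cite{Elekes}, with a quadratic correction that makes supermodularity strict.

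\begin{lemma}\label{lem:arith}
Let $m\ge2$ be an integer and $g=m^3$. There is a strictly supermodular function $G$ on $\{0,\ldots,g-1\}^2$ that has total volume at most $g$ and takes integer values at no fewer than $m^5/2$ points.
\end{lemma}

\begin{proof}
Write $x=mi+r$ and $y=mj+s$, where $0\le r,s<m$ and $0\le i,j<m^2$. For each $(i,j)$ choose an integer $t_{ij}\equiv-ij\pmod m$ with $|t_{ij}-(m-1)|\le m/2$. For $\varepsilon>0$ put
$$G(x,y)=\frac{ij+r+s}{m}+\varepsilon\Big((x+y)^2-(mi+mj+t_{ij})^2\Big).$$
This is an integer whenever $r+s=t_{ij}$. For each of the $m^4$ pairs $(i,j)$, that equation has $m-|t_{ij}-(m-1)|\ge m/2$ solutions.

Now consider the volume of a unit square $[x-1,x]\times[y-1,y]$. The term $(r+s)/m$ contributes $0$, and $\varepsilon(x+y)^2$ contributes $2\varepsilon$. The other two terms depend only on $(i,j)$, so they contribute only if $m$ divides both $x$ and $y$. In that case $ij/m$ contributes $1/m$, and the contribution of the last term tends to $0$ with $\varepsilon$. Hence $G$ is strictly supermodular for small $\varepsilon$. As $\varepsilon\to0$, its total volume tends to $(m^2-1)^2/m<g$.
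\end{proof}

The function $G$ does not have uniform margins. This can be repaired without changing its fractional parts.

\begin{lemma}\label{lem:embed}
Let $G$ be a supermodular function on $\{1,\ldots,g\}^2$ with total volume $v$, and let $n\ge v+4g$ be an integer. Then there are a discrete copula $C$ on $L_n^2$, indices $0<x_1<\dots<x_g<n$ and $0<y_1<\dots<y_g<n$, and integers $p_i,q_j$ such that
$$C(x_i,y_j)=G(i,j)+p_i+q_j\qquad\text{for all }i,j.$$
The numbers $x_i,y_j,p_i,q_j$ depend only on the first and last rows and columns of $G$. If $G$ is strictly supermodular, then so is $C$.
\end{lemma}

\begin{proof}
Choose the integers $p_i,q_j$, with $q_1=0$, so that for $H(i,j)=G(i,j)+p_i+q_j$ the value $H(1,1)$ and all increments along the first row and the first column lie in $(0,1]$. Then $H$ is the corner sum function of a nonnegative $g\times g$ matrix $(h_{ij})$ whose entries sum to at most $v+2g-1$.

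Add entries $h_{i,g+1}\in(0,1]$ and $h_{g+1,j}\in(0,1]$, for $i,j\le g$, so that the first $g$ row sums $r_i$ and the first $g$ column sums $s_j$ are integers. Choose $h_{g+1,g+1}$ so that the sum of all entries is $n$. This entry is positive because $n\ge v+4g$. Hence the last row sum $r_{g+1}$ and the last column sum $s_{g+1}$ are positive integers too.

Replace each entry $h_{ij}$ by an $r_i\times s_j$ block with all entries equal to $h_{ij}/(r_is_j)$. We obtain a bistochastic $n\times n$ matrix, which is positive if $G$ is strictly supermodular. Its corner sum at $x_i=r_1+\dots+r_i$ and $y_j=s_1+\dots+s_j$ is $H(i,j)$. Finally, $p_i$ and $q_j$ are determined by the first row and column of $G$, while $r_i$ and $s_j$, for $i,j\le g$, are determined by the last row and column of $H$.
\end{proof}

To obtain many self-dual pairs, we must make sure that tightening does not erase the perturbations. For this purpose we place a small pattern, similar to the one in Example \ref{ex:dense}, at every integer point.

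\begin{proposition}\label{prop:lower}
Let $m=\lfloor(n/13)^{1/3}\rfloor\ge2$. Each of $\alpha_1(n)$, $\nu_1^{\asl}(n)$ and $\nu_1^{\sd}(n)$ is at least $2^{m^5/2-4m^3}$.
\end{proposition}

\begin{proof}
Take $G$ from Lemma \ref{lem:arith}. Let $Z$ be the set of points outside the first and last rows and columns at which $G$ is an integer. Then $|Z|\ge m^5/2-4m^3$. Fix $\eta\in(0,\frac12)$ so small that $G+\eta\one_T$ is supermodular for every $T\subseteq Z$.

Replace each row $x$ by three consecutive rows $(x,1),(x,2),(x,3)$, do the same with the columns, and define
$$G_T\big((x,s),(y,t)\big)=G(x,y)+\eta\one_T(x,y)+\frac\eta2\big(\one_{s=2}-\one_{t=2}\big).$$
This is a supermodular function on a $3g\times3g$ grid, and its total volume is at most $g$. Its first and last rows and columns do not depend on $T$. Since $n\ge13g$, Lemma \ref{lem:embed} gives discrete copulas $C_T$ on $L_n^2$, with the same indices and the same integer shifts for all $T$. Put $P_T=\lfloor C_T\rfloor$ and $Q_T=\lceil C_T\rceil$.

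Each $z\in Z$ corresponds to a $3\times3$ subgrid $E_z$ of $L_n^2$, whose points we label by $(s,t)$. On $E_z$ we have
$$C_T=K_z+\eta\one_T(z)+\frac\eta2\big(\one_{s=2}-\one_{t=2}\big),$$
where $K_z$ is integer valued, has all volumes equal to zero, and does not depend on $T$. If $z\in T$, then $P_T=K_z$ on $E_z$. If $z\notin T$, then on $E_z$
$$P_T-K_z=\begin{pmatrix}0&-1&0\\0&0&0\\0&-1&0\end{pmatrix}\quad\text{and}\quad
Q_T-K_z=\begin{pmatrix}0&0&0\\1&0&1\\0&0&0\end{pmatrix}.$$
So the functions $P_T$ are pairwise distinct, and Lemma \ref{lem:round} gives the bounds for $\alpha_1(n)$ and $\nu_1^{\asl}(n)$.

Suppose that $z\notin T$. The bounds differ at four points of $E_z$. These are the main corners of $[1,2]\times[2,3]$ and $[2,3]\times[1,2]$, which both have $P_T$-volume $-1$. They are also the opposite corners of $[1,2]\times[1,2]$ and $[2,3]\times[2,3]$, which both have $Q_T$-volume $-1$. By Lemma \ref{lem:persist}, $\widehat P_T=K_z-1$ at the point of $E_z$ labeled $(1,2)$. If $z\in T$, then $\widehat P_T\ge P_T=K_z$ at this point. Hence the self-dual pairs $(\widehat P_T,\widehat Q_T)$ are pairwise distinct. They have width at most one, because $P_T\le\widehat P_T\le\widehat Q_T\le Q_T$.
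\end{proof}

\section{The number of ASMs of defect one}\label{sec:upper}

We now prove the matching upper bound. Call a $0$--$1$ matrix \emph{single-crossing} if it has no submatrix, contiguous or not, equal to
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
This property is preserved by transposing, by passing to a submatrix, and by repeating the last row or column. If $F$ is integer valued and all its volumes are at least $-1$, then the matrix $\one_{F>h}$ is single-crossing for every integer $h$. Indeed, a forbidden submatrix would give a rectangle of volume at most $2h-2(h+1)=-2$.

With a $0$--$1$ matrix $M$ we associate linear orders $<_0,<_1,\ldots$ on its rows. In $<_0$, a row with a larger index is lower. The order $<_y$ is obtained from $<_{y-1}$ by moving all rows with entry $0$ in column $y$ below all rows with entry $1$, keeping the order within each of the two groups. If $M$ is single-crossing, then \emph{any two rows change places at most once}. Indeed, rows $x<x'$ first change places at a column where their entries are $0$ and $1$, respectively, and they could change back only at a later column where the entries are $1$ and $0$. Applying this to the transpose, we obtain orders $\prec_0,\prec_1,\ldots$ on the columns with the same property.

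We need to count single-crossing matrices without losing a logarithmic factor in the exponent, so we give a complete proof. We combine a cutting along levels, in the spirit of \cite{Mat}, with repeated halving of the set of columns. The halving was suggested by the fractional cascading of Chan and Zheng \cite{ChZh}.

\begin{lemma}\label{lem:column}
For every $0$--$1$ matrix $M'$ of size $N\times(k-1)$ and every $j\in\{1,\ldots,k\}$ one can choose a set $\Lambda(M',j)$ of at most $2^{k+6N/k}$ columns so that the following holds. Every single-crossing $N\times k$ matrix $M$ has an index $j$ such that its $j$-th column belongs to $\Lambda(M^{(j)},j)$, where $M^{(j)}$ is $M$ with the $j$-th column deleted.
\end{lemma}

\begin{proof}
Insert a random column into $M'$ in place $j$, generating its entries in the order of the rows. When the first $x-1$ entries have been chosen, the order $\prec_{x-1}$ of the $k$ columns is known. For $i\in\{0,1\}$, let $c_i$ be the number of columns with which the new column would change places in step $x$ if its $x$-th entry were $i$. Choose the entry $i$ with probability $2^{-c_i}/(2^{-c_0}+2^{-c_1})$. Let $\Lambda(M',j)$ consist of the columns that are generated with probability at least $2^{-k-6N/k}$.

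Let $M$ be single-crossing, and let $\pi_j$ be the probability of generating its $j$-th column from $M^{(j)}$. Assuming that the earlier entries were generated correctly, denote by $c(x,j)$ and $c'(x,j)$ the numbers $c_i$ for the correct and the incorrect entry in row $x$. Then
$$-\log_2\pi_j=\sum_x\log_2\big(1+2^{c(x,j)-c'(x,j)}\big)\le\sum_x\Big(c(x,j)+\frac32\,2^{-c'(x,j)}\Big).$$
Since two columns change places at most once, $\sum_xc(x,j)\le k-1$.

Now fix $x$. If $M(x,j)=1$, then $c'(x,j)$ is the number of columns that are below $j$ in $\prec_{x-1}$ and have entry $1$ in row $x$. So $c'(x,j)$ takes distinct values on the columns with entry $1$. By symmetry, the same is true for the columns with entry $0$. Hence $\sum_j2^{-c'(x,j)}\le4$. It follows that the average of $-\log_2\pi_j$ over $j$ is at most $k+6N/k$.
\end{proof}

\begin{lemma}\label{lem:cutting}
Let $N\ge2$, $b\le N$, $q$ and $m$ be positive integers, and put
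$$t=\frac{N^2}{q^2}+\frac Nq+\frac bm+2.$$
With every single-crossing $N\times b$ matrix $M$ one can associate a partition of its columns into at most $t$ classes $Y_u$ of size at most $m$, and sets $X_u$ of at most $2q$ rows, with the following property. As $M$ varies, the data consisting of all the sets $X_u$, $Y_u$ and all the entries $M(x,y)$ with $y\in Y_u$, $x\notin X_u$ take at most
$$\exp\big(O(qt+(N+t)\log N)\big)$$
different values.
\end{lemma}

\begin{proof}
Pass from each order $<_{y-1}$ to $<_y$ by a shortest sequence of swaps of neighboring rows. List the swaps and the columns chronologically, with column $y$ listed when the order $<_y$ has been reached. This is a sequence of at most $N^2$ \emph{events}, of which at most $N^2/2$ are swaps.

Number the positions in the order from $1$ to $N$, and cut between positions $p$ and $p+1$ for all $p$ in one residue class modulo $q$. This gives at most $N/q+2$ \emph{strips}, each with at most $q$ positions. Choose the residue class so that at most $N^2/(2q)$ swaps take place across a cut. Assign each column $y$ to the strip that contains its highest zero in the order $<_y$, or to the lowest strip if it has no zero. The rows that are in lower strips at that time have entry $0$ in column $y$, and those in higher strips have entry $1$.

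For each strip, divide the sequence of events into consecutive periods. A period ends as soon as it contains $q$ swaps across the boundary of the strip or $m$ columns assigned to the strip. A \emph{cell} is a strip together with one of its periods. A swap concerns at most two strips, so there are at most $t$ cells. For a cell $u$, let $Y_u$ consist of the columns that are assigned to its strip and occur in its period. Let $X_u$ consist of the rows that visit the cell, that is, lie in its strip at some time during its period. At most $q$ rows are present when the period begins, and at most $q$ arrivals occur during it. So each cell is visited at most $2q$ times, counting repeated visits.

The strips, the periods and the cell of each column can be specified in at most $q\exp(O((N+t)\log N))$ ways. We next specify the \emph{itinerary} of each row, which is the sequence of cells it visits. Let $d_u$ be the number of cells in adjacent strips whose periods overlap the period of $u$. Two divisions of a sequence into $s$ and $s'$ periods have fewer than $s+s'$ overlapping pairs. Hence $\sum_ud_u\le4t$. A visit to $u$ ends in one of $d_u+1$ ways: the row moves to one of these $d_u$ cells, or it stays until the period ends and continues in the next cell of the strip, if there is one.

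Follow the itineraries of rows $1,\ldots,N$ one after another. For each cell, write down the outcomes of the visits to it in the order in which they are encountered, and pad this list to length $2q$. Since $<_0$ is fixed, the lists determine all the itineraries. The number of choices for the lists is at most
$$\prod_u(d_u+1)^{2q}\le e^{8qt}.$$

The itineraries determine the sets $X_u$. Suppose that $x\notin X_u$. Consider the part of the itinerary of $x$ after its last visit to an earlier cell of the strip of $u$ and before its first visit to a later one. If one of these visits does not exist, the part extends to the corresponding end of the itinerary. This part covers the period of $u$ and avoids the strip of $u$. So it lies entirely above or entirely below that strip, and this determines $M(x,y)$ for all $y\in Y_u$.
\end{proof}

\begin{proposition}\label{prop:planar}
The number of single-crossing $N\times N$ matrices is at most $\exp(O(N^{4/3}))$.
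\end{proposition}

\begin{proof}
Let $N\ge2$, and let $T(b)$ be the number of single-crossing $N\times b$ matrices. It is nondecreasing in $b$. For $N^{1/3}\le b\le N$ apply Lemma \ref{lem:cutting} with $m=\lceil(N^2/b)^{1/3}\rceil$ and $q=m^2$. Then
$$t=O\big(1+b^{4/3}N^{-2/3}\big)\qquad\text{and}\qquad qt=O\big(N^{10/9}+(Nb)^{2/3}\big).$$

Consider a nonempty class $Y_u$, and put $k=|Y_u|$. From the submatrix on $X_u\times Y_u$ delete $\lceil k/2\rceil$ columns one at a time, always choosing a column as in Lemma \ref{lem:column}. Given the remaining columns and the order of deletion, the submatrix can be restored in at most
$$\prod_{\lfloor k/2\rfloor<i\le k}2^{i+12q/i}\le2^{m^2+12q}=2^{13q}$$
ways.

Do this for every class. At most $b/2$ columns remain. The matrix $M$ is determined by the data of Lemma \ref{lem:cutting}, the sequence of indices of the deleted columns, the remaining columns in all $N$ rows, and the choices made in restoring the submatrices. There are at most $(b+1)^b$ sequences of indices. Therefore
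$$\log T(b)\le\log T(\lfloor b/2\rfloor)+O\big(N^{10/9}+(Nb)^{2/3}\big).$$
We iterate this, starting from $b=N$, until $b<N^{1/3}$, and then use $T(b)\le2^{Nb}\le2^{N^{4/3}}$. There are $O(\log N)$ steps, and the terms $(Nb)^{2/3}$ decrease geometrically. Hence $\log T(N)=O(N^{4/3})$.
\end{proof}

We can now prove the first of our main results.

\begin{theorem}\label{thm:main}
Each of the numbers $\alpha_1(n)$, $\nu_1(n)$, $\nu_1^{\asl}(n)$ and $\nu_1^{\sd}(n)$ is $\exp(\Theta(n^{5/3}))$.
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition \ref{prop:lower}. By \eqref{eq:square}, it remains to bound $\alpha_1(n)$ from above.

Put $\ell=\lceil\sqrt n\rceil$. The rows and columns whose index is $n$ or a multiple of $\ell$ divide $L_n^2$ into at most $\ell^2$ boxes, each with at most $\ell+1$ points on a side. Let $P$ be an ASM quasi-copula of defect at most one. There are at most $2^{2n(\ell+1)}$ possibilities for its values on the dividing lines, and we fix one of them.

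On a box $B=[x_0,x_1]\times[y_0,y_1]$, the function $P$ is now determined by
$$F(x,y)=V_P([x_0,x]\times[y_0,y]),$$
which has the same volumes as $P$. The part of $B$ outside $[x_0,x]\times[y_0,y]$ splits into two rectangles, so
$$-1\le F\le V_P(B)+2.$$
Hence $F$ is determined by the $V_P(B)+3$ single-crossing matrices $\one_{F>h}$ with $-1\le h\le V_P(B)+1$. The numbers $V_P(B)$ are already fixed, and their sum is $n$. So $P$ is determined by at most $n+3\ell^2$ single-crossing matrices of prescribed sizes, each at most $(\ell+1)\times(\ell+1)$. Proposition \ref{prop:planar} gives
$$\log\alpha_1(n)=O(n\ell+n\ell^{4/3})=O(n^{5/3}).\qedhere$$
\end{proof}

\begin{corollary}\label{cor:jarnik}
The largest possible number of integer corner sums of an $n\times n$ bistochastic matrix with all entries positive is $\Theta(n^{5/3})$.
\end{corollary}

\begin{proof}
Let $C$ be the corner sum function of such a matrix, and let $Z$ be the set of points of $\{1,\ldots,n-1\}^2$ at which $C$ is an integer. For small $\eta>0$, all the functions $C-\eta\one_T$ with $T\subseteq Z$ are discrete copulas, and their floors are distinct. By Lemma \ref{lem:round} we get $2^{|Z|}\le\alpha_1(n)$, so $|Z|=O(n^{5/3})$. For the lower bound, apply Lemma \ref{lem:embed} to the function of Lemma \ref{lem:arith} with $m=\lfloor(n/5)^{1/3}\rfloor$.
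\end{proof}

\section{ASM imprecise copulas of width one are almost never coherent}\label{sec:coherent}

In Section \ref{sec:lower} we moved a copula independently at many points, but only by a very small amount. We will see that a large number of coherent pairs would provide a large set of points with a much stronger property: a copula can be raised by a full unit at any one of them without being changed at the others. The following lemma produces the configurations that rule this out.

Let $X$ and $Y$ be intervals of integers. We regard a set $S\subseteq X\times Y$ as the edge set of a bipartite graph between rows and columns. For $I\subseteq X$, an \emph{$(I,r)$-walk} is a walk in this graph from a column to a column that has at most $2r$ edges and uses only rows from $I$.

\begin{definition}
An interval $I\subseteq X\setminus\{x\}$ is a \emph{$k$-link} for $(x,y)\in S$ if there is a column $y'$ such that $(x,y')\in S$, the columns $y$ and $y'$ are joined by an $(I,2k)$-walk, and $(x'-x)(y'-y)<0$ for all $x'\in I$.
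\end{definition}

\begin{lemma}\label{lem:graph}
Let $k$ and $K$ be positive integers, let $|X|,|Y|\le N$ with $N\ge2$, and put $h=\lceil\log_2N\rceil$. If no point of $S\subseteq X\times Y$ has $K$ pairwise disjoint $k$-links, then
$$|S|\le(2h+1)^KN\big(2^k+2hkN^{1/k}\big).$$
\end{lemma}

\begin{proof}
We adapt the usual ball-growing argument for graphs without short cycles. After adding isolated rows and shifting, we may assume that $X=\{0,\ldots,2^h-1\}$, with at most $N$ rows that are not isolated. Write the rows in binary, with the most significant digit first. For $1\le s\le h$, let $I_s(x)$ be the set of rows that agree with $x$ in the first $s-1$ digits and differ from it in the $s$-th digit. These are pairwise disjoint dyadic intervals that do not contain $x$.

The \emph{type} of an edge $(x,y)$ consists of the set of those $s$ for which $I_s(x)$ is a $k$-link for it, together with the digits of $x$ in these places. By assumption, there are at most $(2h+1)^K$ types. Let $S'$ be the set of all edges of one type. From now on, neighbors and walks refer to $S'$. We claim that
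\begin{equation}\label{eq:far}
\text{distinct neighbors of a row $x$ are never joined by an $(I_s(x),2k)$-walk.}
\end{equation}
Suppose that $y\ne y'$ are two neighbors joined by such a walk. Then $I_s(x)$ is a $k$-link for $(x,y)$ or for $(x,y')$. So $s$ occurs in the type, and all rows that meet $S'$ have the same $s$-th digit. This is impossible, because the walk uses a row of $I_s(x)$.

Put $\Delta=\lfloor N^{1/k}\rfloor+1$. For a column $y$ and a dyadic interval $I$, let $B_r(y,I)$ be the set of columns that can be reached from $y$ by an $(I,r)$-walk. In particular, $B_0(y,I)=\{y\}$. Let $\rho(y,I)$ be the largest $r\in\{0,\ldots,k\}$ with $|B_r(y,I)|\ge\Delta^r$. Since $\Delta^k>N$, we have $\rho(y,I)\le k-1$. Also, $\rho(y,I)$ does not decrease when $I$ is enlarged.

Call an edge $(x,y)\in S'$ \emph{rare} if, for some $s$, fewer than $\Delta$ neighbors $y'$ of $x$ satisfy $\rho(y',I_s(x))=\rho(y,I_s(x))$. There are at most $Nhk\Delta$ rare edges. Let $(x,y)$ be an edge that is not rare, let $I=I_s(x)$, and let $J$ be the dyadic interval of twice the length that contains $I$ and $x$. Put $r=\rho(y,I)$. At least $\Delta$ neighbors $y'$ of $x$ have $|B_r(y',I)|\ge\Delta^r$. These sets are pairwise disjoint by \eqref{eq:far}, and they lie in $B_{r+1}(y,J)$. Therefore
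\begin{equation}\label{eq:rank}
\rho(y,J)\ge\rho(y,I)+1.
\end{equation}

We now show, by induction on the length of a dyadic interval $J$, that at most $2^{\rho(y,J)}$ edges between $y$ and $J$ are not rare. This is clear if $J$ is a single row. If only one half of $J$ contains such edges, it follows from the monotonicity of $\rho$. If both halves do, then \eqref{eq:rank} applies to each half, and the claim follows again. Taking $J=X$, we obtain $|S'|\le N2^k+Nhk\Delta$. It remains to use $\Delta\le2N^{1/k}$ and to sum over the types.
\end{proof}

We also use two standard facts. The first is the Sauer--Shelah lemma \cite{Sauer,Shelah}. A family of subsets of a finite set $\Omega$ \emph{shatters} a set $S\subseteq\Omega$ if every subset of $S$ is the intersection of $S$ with a member of the family. The lemma implies that a family which shatters no set with more than $d$ elements has at most $(|\Omega|+1)^d$ members.

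The second fact is that a convex set in $\mathbb R^d$ which meets all $2^d$ closed orthants contains the origin. Indeed, by joining points of two orthants that differ in the last sign, we see that the intersection of the set with the last coordinate hyperplane meets all closed orthants of that hyperplane. The claim then follows by induction.

\begin{theorem}\label{thm:coherent}
The number of coherent ASM imprecise copulas of width at most one satisfies
$$\log\nu_1^{\coh}(n)\le n^{3/2}\exp\Big(O\big(\sqrt{\log n\,\log\log n}\,\big)\Big)=n^{3/2+o(1)}.$$
\end{theorem}

\begin{proof}
The reflection $F^\sigma(x,y)=x-F(x,n-y)$ preserves discrete copulas and ASM quasi-copulas, and it reverses the pointwise order. So if $(P,Q)$ is coherent, then $(Q^\sigma,P^\sigma)$ is coherent and has the same width. Hence there are as many possible lower bounds as upper bounds, and it suffices to count the upper bounds $Q$ of coherent pairs of width at most one.

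Put $\ell=\lceil\sqrt n\rceil$, and call a row \emph{marked} if its index is $n$ or a multiple of $\ell$. There are at most $2^{n(\ell+1)}$ possibilities for the restriction $Q^*$ of $Q$ to the marked rows. Fix one, and let $\mathcal F$ be the family of upper bounds with this restriction. Let $\mathcal K$ be the convex set of discrete copulas $C$ such that $Q^*-1\le C\le Q^*$ on the marked rows.

Represent each $Q\in\mathcal F$ by the set $\{(e,z)\in L_n^2\times L_n;\ Q(e)>z\}$. A set shattered by this family cannot contain two elements with the same $e$, so it has the form $\{(e,z(e));\ e\in S\}$ for some $S\subseteq L_n^2$. By the Sauer--Shelah lemma, it is enough to prove that
\begin{equation}\label{eq:goal}
|S|\le n^{3/2}\exp\Big(O\big(\sqrt{\log n\,\log\log n}\,\big)\Big).
\end{equation}

For every $U\subseteq S$ there is a coherent pair $(P,Q)$ of width at most one with $Q\in\mathcal F$, such that $Q\ge z+1$ on $U$ and $Q\le z$ on $S\setminus U$. Every discrete copula $C$ between $P$ and $Q$ belongs to $\mathcal K$ and satisfies
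$$C\ge z\ \text{ on }U,\qquad C\le z\ \text{ on }S\setminus U.$$
Moreover, for any given $e\in U$, coherence allows us to choose $C$ with $C(e)\ge z(e)+1$. We apply the fact about orthants to $\mathcal K$, using the coordinates of $C-z$ in $S$. We also apply it to each of the sets $\{C\in\mathcal K;\ C(e)\ge z(e)+1\}$, using the coordinates in $S\setminus\{e\}$. This gives copulas $C_0\in\mathcal K$ and $C_e\in\mathcal K$, for $e\in S$, such that
\begin{equation}\label{eq:spike}
C_0=z\ \text{ on }S,\qquad C_e=z\ \text{ on }S\setminus\{e\},\qquad C_e(e)\ge z(e)+1.
\end{equation}

Let $X$ be the interval between two consecutive marked rows, with both ends included. Then $V_{C_0}(X\times L_n)\le\ell$. Going from left to right, divide $L_n$ into disjoint intervals $Y$, each as long as possible subject to
$$|Y|\le\ell+1\qquad\text{and}\qquad V_{C_0}(X\times Y)\le\tfrac12.$$
Every interval but the last has $\ell+1$ elements, or has volume greater than $\frac12$ once the next column is added to it. So there are at most $3\ell+1$ intervals. Letting $X$ vary, we cover $L_n^2$ by $O(n)$ boxes $X\times Y$.

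Fix one of these boxes and a positive integer $k$, and put $K=21k$. We claim that no point of $S\cap(X\times Y)$ has $K$ pairwise disjoint $k$-links in this set. Suppose that $e=(x,y)$ does, and put $D=C_e-C_0$. The corners of the box lie on marked rows, where $|D|\le1$. Hence $V_{C_e}(X\times Y)\le\frac12+4$, and the supermodular function $W=C_e+C_0$ has volume at most $5$ on the box. So one of the links, say $I$, satisfies $V_W(I\times Y)\le5/K$. It follows that $|V_D(R)|\le5/K$ for every rectangle $R\subseteq I\times Y$.

Let $y'$ be the column provided by this link, and fix $x'\in I$. If two columns $w,w'\in Y$ are adjacent to a row $x''\in I$, then $D(x'',w)=D(x'',w')=0$ by \eqref{eq:spike}, and so $|D(x',w)-D(x',w')|\le5/K$. Summing along the walk from $y$ to $y'$ gives
$$|D(x',y)-D(x',y')|\le\frac{10k}{K}<\frac12.$$
Let $R$ be the rectangle spanned by the rows $x,x'$ and the columns $y,y'$. Since $(x'-x)(y'-y)<0$, the point $e$ is an opposite corner of $R$. We have $D(x,y')=0$ and $D(e)\ge1$, so
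$$V_D(R)=D(x,y')+D(x',y)-D(x',y')-D(e)<-\frac12.$$
But $V_D(R)\ge-V_{C_0}(R)\ge-\frac12$, because $C_e$ is supermodular. This contradiction proves the claim.

We apply Lemma \ref{lem:graph} with $N=\ell+1$ and $k=\lceil\sqrt{\log n/\log\log n}\,\rceil$. It shows that each box contains at most $\sqrt n\exp(O(\sqrt{\log n\log\log n}\,))$ points of $S$. Summing over the $O(n)$ boxes gives \eqref{eq:goal}.
\end{proof}

\begin{corollary}
Consider the ASM imprecise copulas on $L_n^2$ of width at most one, or those among them that avoid sure loss, or those among them that are self-dual. In each of these three classes the proportion of coherent pairs is $\exp(-\Theta(n^{5/3}))$.
\end{corollary}

\begin{proof}
Each class contains the coherent pairs of width zero. Now combine Theorems \ref{thm:main} and \ref{thm:coherent}.
\end{proof}

\section{Coherent self-dual imprecise copulas of width two}\label{sec:two}

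In this section we show that the exponents found above are specific to width one. We begin with a general construction of coherent self-dual pairs.

Let $n\ge4$ and $m=\lfloor n/4\rfloor$. For $x\in L_{4m}$, let $f(x)\in L_m$ be the distance from $x$ to the nearest multiple of $2m$. Consider the diamond
$$\Diamond=\{(x,y)\in L_{4m}^2;\ |x-2m|+|y-2m|\le2m\}.$$
A \emph{path} is a function $u:L_m\to\mathbb Z$ whose consecutive values differ by exactly $1$. For a path $u$, define on $L_{4m}^2$
$$C_u(x,y)=\begin{cases}
\frac12\big(x+y-2m+u(f(x))-u(f(y))\big),&\text{if }(x,y)\in\Diamond,\\
0,&\text{if }x+y\le2m,\\
x,&\text{if }y-x\ge2m,\\
y,&\text{if }x-y\ge2m,\\
x+y-4m,&\text{if }x+y\ge6m,
\end{cases}$$
and put $C_u(x,y)=\min\{x,y\}$ at the remaining points of $L_n^2$. On the boundary of the diamond we have $f(x)=f(y)$, so the formulas agree there. Conditions \eqref{eq:boundary} hold.

Fix $1\le x\le4m$. As $y$ increases, the increment $C_u(x,y)-C_u(x-1,y)$ is first $0$, then equal to a constant from $\{0,1\}$ while both points are in the diamond, and finally $1$. For $x>4m$ the increment is $\one_{y\ge x}$. Hence $C_u$ is an integer valued discrete copula, that is, the corner sum function of a permutation matrix.

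\begin{proposition}\label{prop:diamond}
For every nonempty finite set $U$ of paths, the functions $P=\min_{u\in U}C_u$ and $Q=\max_{u\in U}C_u$ form a coherent self-dual ASM imprecise copula.
\end{proposition}

\begin{proof}
Minima and maxima of ASM quasi-copulas are ASM quasi-copulas, and the pair is coherent by construction. Put $d(s,t)=\max_{u\in U}(u(s)-u(t))$. On the diamond we have
$$2Q(x,y)=x+y-2m+d(f(x),f(y)),\qquad 2P(x,y)=x+y-2m-d(f(y),f(x)).$$
The two bounds agree outside the diamond and wherever $f(x)=f(y)$. So it suffices to prove that $P_M(a)\ge Q(a)$ and $Q_O(a)\le P(a)$ at the points $a=(x,y)\in\Diamond$ for which $s=f(x)$ and $t=f(y)$ differ.

We assume that $s>t$, the other case being symmetric. Since $|x-2m|\in\{s,2m-s\}$, we have $|y-2m|\le2m-s<2m-t$. Hence $|y-2m|=t$. Put $x'=2m+t$ and $y'=2m\pm s$, so that $f(x')=t$ and $f(y')=s$. The rectangle spanned by the rows $x,x'$ and the columns $y,y'$ has all its corners in the diamond. We have $x'\ne x$, and $y'-y$ can be given either sign. Thus one choice of $y'$ gives a rectangle $R$ with main corner $a$, and the other gives a rectangle $R'$ with opposite corner $a$. Since $d(s,s)=d(t,t)=0$, we obtain
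$$V_P(R)=V_Q(R')=-\tfrac12\big(d(s,t)+d(t,s)\big)=P(a)-Q(a).$$
This proves both inequalities.
\end{proof}

For $n=4$ and the paths $(0,1)$ and $(0,-1)$, we recover the dense pair of Example \ref{ex:dense}.

\begin{theorem}\label{thm:two}
At least $2^{n^2/64-O(n)}$ ASM imprecise copulas on $L_n^2$ of width at most two are both coherent and self-dual. Moreover, for every $k\ge2$, each of $\alpha_k(n)$, $\nu_k(n)$, $\nu_k^{\asl}(n)$, $\nu_k^{\sd}(n)$ and $\nu_k^{\coh}(n)$ is $\exp(\Theta(n^2))$.
\end{theorem}

\begin{proof}
Let $u_0$ be the path that equals $0$ at even points and $1$ at odd points. Let $\Gamma$ be the set of pairs $(s,t)\in L_m^2$ with $s$ even, $t$ odd and $|s-t|\ge3$. Then $|\Gamma|=m^2/4-O(m)$. For $(s,t)\in\Gamma$, let $u_{s,t}$ be obtained from $u_0$ by changing the value at $s$ to $2$ and the value at $t$ to $-1$. This is again a path.

For $E\subseteq\Gamma$, apply Proposition \ref{prop:diamond} to $U=\{u_0\}\cup\{u_{s,t};\ (s,t)\in E\}$. Any two of these paths differ by at most $2$ at each point. So the corresponding copulas differ by at most $2$, and the pair has width at most two. For $(s,t)\in\Gamma$ we have $d(s,t)=3$ if and only if $(s,t)\in E$, and $d(s,t)$ can be read off from $Q(2m+s,2m+t)$. Hence we obtain $2^{|\Gamma|}$ pairs with distinct upper bounds. This gives all the lower bounds. The upper bounds hold because there are at most $3^{n^2}$ ASMs of size $n$.
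\end{proof}

\section{Conclusion}

We have determined, up to constant factors in the exponent, the number of ASMs with a given bound on the defect and the number of ASM imprecise copulas with a given bound on the width. Requiring avoidance of sure loss or self-duality does not change these orders. Coherence does change the order at width one, and only there. The coherence of the pairs given by dense ASMs is therefore exceptional among the pairs of width one.

Several questions remain open. We have not determined the order of $\log\nu_1^{\coh}(n)$, which lies between $\log n!$ and $n^{3/2+o(1)}$. We do not know whether $n^{-5/3}\log\alpha_1(n)$ converges, or whether a uniformly chosen ASM of defect at most one has a limit shape. Finally, since $\log\nu_1(n)$ and $\log\nu_1^{\asl}(n)$ have the same order, our estimates do not decide whether a typical ASM imprecise copula of width one avoids sure loss.

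\begin{thebibliography}{99}

\bibitem{AST} I. Aguil\'o, J. Su\~ner, and J. Torrens. Matrix representation of discrete quasi-copulas. \emph{Fuzzy Sets and Systems}, 159:1658--1672, 2008.

\bibitem{ChZh} T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2022.

\bibitem{DSMK} M. Dibala, S. Saminger-Platz, R. Mesiar, and E. P. Klement. Defects and transformations of quasi-copulas. \emph{Kybernetika}, 52:848--865, 2016.

\bibitem{Elekes} G. Elekes. Sums versus products in number theory, algebra and Erd\H{o}s geometry. In \emph{Paul Erd\H{o}s and his Mathematics II}, Bolyai Soc. Math. Stud. 11, pages 241--290, 2002.

\bibitem{FFJM} M. Farber, M. Faulk, C. R. Johnson, and E. Marzion. Equal entries in totally positive matrices. \emph{Linear Algebra Appl.}, 454:91--106, 2014.

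\bibitem{FePiSc} S. Felsner, A. Pilz, and P. Schnider. Arrangements of approaching pseudo-lines. arXiv:2001.08419, 2020.

\bibitem{FoPaSu} J. Fox, J. Pach, and A. Suk. Enumeration of intersection graphs of $x$-monotone curves. arXiv:2405.20547, 2024.

\bibitem{Jarnik} V. Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.}, 24:500--518, 1926.

\bibitem{KePa} B. Keszegh and D. P\'alv\"olgyi. An abstract approach to polychromatic coloring: shallow hitting sets in ABA-free hypergraphs and pseudohalfplanes. \emph{J. Comput. Geom.}, 10:1--26, 2019.

\bibitem{KoPe} T. Ko\v{s}ir and E. Perrone. Discrete imprecise copulas. \emph{Fuzzy Sets and Systems}, 2025.

\bibitem{KPS} T. Ko\v{s}ir, E. Perrone, and N. Stopar. Dense alternating sign matrices and imprecise copulas. arXiv:2607.06178, 2026.

\bibitem{Mat} J. Matou\v{s}ek. Construction of $\varepsilon$-nets. \emph{Discrete Comput. Geom.}, 5:427--448, 1990.

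\bibitem{MMPV} I. Montes, E. Miranda, R. Pelessoni, and P. Vicig. Sklar's theorem in an imprecise setting. \emph{Fuzzy Sets and Systems}, 278:48--66, 2015.

\bibitem{OS} M. Omladi\v{c} and N. Stopar. Final solution to the problem of relating a true copula to an imprecise copula. \emph{Fuzzy Sets and Systems}, 393:96--112, 2020. arXiv:1904.07712.

\bibitem{PVMM} R. Pelessoni, P. Vicig, I. Montes, and E. Miranda. Bivariate $p$-boxes. \emph{Internat. J. Uncertain. Fuzziness Knowledge-Based Systems}, 24:229--263, 2016.

\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem{Shelah} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.

\bibitem{Sklar} A. Sklar. Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris}, 8:229--231, 1959.

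\bibitem{ST} E. Szemer\'edi and W. T. Trotter. Extremal problems in discrete geometry. \emph{Combinatorica}, 3:381--392, 1983.

\bibitem{Walley} P. Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, London, 1991.

\bibitem{Zeil} D. Zeilberger. Proof of the alternating sign matrix conjecture. \emph{Electron. J. Combin.}, 3(2):R13, 1996.

\end{thebibliography}

\end{document}
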